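# The Query Complexity of Finding Local Minima of k-DNF Formulae and Decision Trees

Claude

*Autonomous unpublished manuscript*

A local minimum of a boolean function is a true point that becomes false whenever one of its 1s is turned into a 0. Beimel, Geller, and Kushilevitz showed that finding one below a given true point takes $\Theta(n^2)$ membership queries, and that randomization saves only a constant factor. We study how the cost depends on the width and on the size of the target. Our main result is that deterministic algorithms for $k$-DNF formulae need $\Omega(k^2\log(n/k))$ queries whenever $32\log\log n\le k\le n/2$. A simple algorithm matches this bound. The randomized complexity is $\Theta(k^2+k\log(n/k))$ for all $1\le k\le n/2$, so for width $\log n$ the two complexities are $\Theta(\log^3n)$ and $\Theta(\log^2n)$. We also show that decision trees of linear size already require $\Omega(n^2)$ queries. For trees with $s$ leaves, $2\le s\le n/2$, both complexities are $\Theta(s^2+s\log(n/s))$.

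## 1. INTRODUCTION

Many exact learning algorithms simplify each positive example before using it. Given a point $u_0$ with $f(u_0)=1$, they ask membership queries until they hold a *local minimum* of $f$ below $u_0$. Angluin [1] did this with $n$ queries for monotone functions, and Bshouty [5] with $O(n^2)$ queries for arbitrary functions. Beimel, Geller, and Kushilevitz [2] proved that $\Omega(n^2)$ queries are necessary, and that the complexity for $t$-term DNF is $\Theta(tn)$ when $t\le n$. Both bounds hold with or without randomization.

The hard functions of [2] have terms that involve almost all the variables. When the terms are short, one can do better by deleting many 1s at once. If every term has at most $k$ literals, the following step always succeeds:

```
Split the 1s of the current point into 2k blocks of nearly equal size.
Find a block whose deletion leaves the value of f equal to 1.
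Delete that block.
```

After $O(k\log(n/k))$ steps only $O(k)$ ones remain. At least half of the blocks can be deleted in each step, so a random search spends $O(1)$ expected queries per step, while a deterministic search may spend about $k$. For monotone functions this extra factor can be avoided by binary search. We ask whether it can be avoided in general.

Our main result is that it cannot, unless perhaps $k$ is very small. For $32\log\log n\le k\le n/2$, every deterministic algorithm that finds local minima of $k$-DNF formulae asks $\Omega(k^2\log(n/k))$ queries. This exceeds the randomized complexity by a factor of $\Theta(\min\{k,\log(n/k)\})$. So the agreement between deterministic and randomized algorithms found in [2] does not extend to formulae with short terms. For $k<32\log\log n$ we do not determine the deterministic complexity. There it lies between $\Omega(k\log n)$ and $O(k^2\log n)$.

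Our second result concerns decision trees. The $\Omega(n^2)$ bound of [2] uses trees of quadratic size. We prove it for trees of linear size, even against randomized algorithms, and we show that it fails for trees of size $o(n)$.

The table lists the resulting complexities.

| Class | Deterministic | Randomized |
|---|---|---|
| $k$-DNF, $1\le k\le n/2$ | $\Theta(k^2\log\frac nk)$ if $k\ge32\log\log n$ | $\Theta(k^2+k\log\frac nk)$ |
| trees with $s$ leaves, $2\le s\le n/2$ | $\Theta(s^2+s\log\frac ns)$ | $\Theta(s^2+s\log\frac ns)$ |
| trees with $s$ leaves, $s>n/2$ | $\Theta(n^2)$ | $\Theta(n^2)$ |

*Related Work.* To our knowledge, the best previous lower bound for $k$-DNF was $\Omega(k^2+k\log(n/k))$. Its first term is the bound of [2] on $k$ variables, and its second comes from counting. For trees with $s$ leaves, the same two arguments give $\Omega(s\log(n/s))$. For monotone $k$-DNF the counting bound is tight, by Junker's algorithm [9]. The monotone case was also studied, as the problem of finding a certificate, by Blanc et al. [3] and by Gupta and Manoj [6].

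In software testing, local minima are called 1-minimal inputs, and block deletion is the basis of the delta debugging method of Zeller and Hildebrandt [14]. Our upper bounds are short analyses of their idea. Wang et al. [12] proposed a probabilistic variant, and Zhang et al. [15] found experimentally that its randomness has little effect. Our results show that randomness does matter in the worst case.

The main proof uses the limit points of Håstad, Jukna, and Pudlák [7], a notion that originates with Sipser. Lemma 3.1 adapts an argument of Kushilevitz et al. [10] on witness sets. Lemma 3.2 uses the double sampling technique of Vapnik and Chervonenkis [11], as applied by Haussler and Welzl [8]. The trees of Section 4 modify the hidden paths of [2].

*Organization.* Section 2 fixes notation. Section 3 proves the deterministic lower bound for $k$-DNF, and Section 4 proves the randomized lower bounds. Section 5 gives the matching algorithms.

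## 2. PRELIMINARIES

We identify a point of $\{0,1\}^n$ with a subset $x$ of $[n]=\{1,\dots,n\}$, and call $|x|$ its *weight*. The *sons* of $x$ are the points $x\setminus\{i\}$ with $i\in x$. A point $x$ is *positive* if $f(x)=1$. A *local minimum* is a positive point with no positive son. Logarithms are to base 2, and all hidden constants are absolute.

A *literal* is a condition of the form "$i\in x$" (a positive literal) or "$i\notin x$". A *term* is a conjunction of literals, and its *width* is their number. A *$k$-DNF* is a disjunction of any number of terms of width at most $k$. We write $\mathrm{DT}_s$ for the class of functions computed by decision trees with at most $s$ leaves. Every such function is an $s$-DNF with at most $s$ terms.

An algorithm for a class $\mathcal F$ receives a membership oracle for some $f\in\mathcal F$ and a positive point $u_0$. It must output a local minimum $u\subseteq u_0$. Let $\mathrm{MC}(\mathcal F)$ be the least worst-case number of queries of a deterministic algorithm. Let $\mathrm{RMC}(\mathcal F)$ be the least worst-case expected number of queries of a randomized algorithm that never errs. These are the measures of [2]. All our lower bounds use $u_0=[n]$.

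PROPOSITION 2.1. *If $u$ is a positive point of a $k$-DNF $f$, then there is a set $S\subseteq u$ with $|S|\le k$ such that every $x$ with $S\subseteq x\subseteq u$ is positive. In particular, every local minimum of $f$ has weight at most $k$.*

*Proof.* Take a term of $f$ that $u$ satisfies, and let $S$ be the set of indices of its positive literals. ∎

## 3. THE DETERMINISTIC LOWER BOUND FOR k-DNF

We prove the bound for an easier task, that of finding any positive point of small weight.

THEOREM 3.1. *Let $18\le k\le n$, $d=\lfloor k/18\rfloor$, and $1\le m\le n$. Let $\mathcal A$ be a deterministic algorithm that, for every $k$-DNF $f$ with $f([n])=1$, outputs a positive point of weight at most $m$. Then in the worst case $\mathcal A$ asks at least*

$$\min\left\{d^2\log\frac nm,\ \ \frac12\left(\frac32\right)^d\right\}-1$$

*membership queries.*

COROLLARY 3.1. *If $32\log\log n\le k\le n/2$, then $\mathrm{MC}(k\text{-DNF})=\Omega(k^2\log(n/k))$.*

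*Proof.* If $k$ is bounded then so is $n$, so assume that $k$ is large. By Proposition 2.1, the theorem applies with $m=k$. Since $\log(3/2)>18/31$, we have $(3/2)^d=\Omega(2^{k/31})$. Finally, $2^{k/31}=2^{k/992}\cdot2^{k/32}=\Omega(k^2\log n)$. ∎

The adversary maintains a weight threshold that falls slowly, by a factor of 2 every $d^2$ queries, and it answers 0 on every point below the threshold. It would like to answer 1 on all other points. This is not always possible. For example, the algorithm can query $k+1$ sons of a point $u$ while they are below the threshold, and then no consistent $k$-DNF is positive on $u$. The adversary must therefore give some additional answers of 0, and it must keep these from surrounding a point that it has already declared positive.

Section 3.1 proves two lemmas on such forced answers. Section 3.2 describes the adversary, and Section 3.3 shows that its answers agree with a $k$-DNF.

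### 3.1. Closures

A term *avoids* a family $G$ of points if no member of $G$ satisfies it.

DEFINITION 3.1. The *closure* $\mathrm{cl}(G)$ is the set of points that satisfy no term of width at most $3d$ that avoids $G$. Equivalently, $x\in\mathrm{cl}(G)$ if, on every set of at most $3d$ coordinates, $x$ agrees with some member of $G$.

Clearly $G\subseteq\mathrm{cl}(G)$ and $\mathrm{cl}(\emptyset)=\emptyset$. We use two further properties. The first restates the definition, and the second follows from the first.

- **(C1)** A term of width at most $3d$ that avoids $G$ also avoids $\mathrm{cl}(G)$.
- **(C2)** If $H\subseteq\mathrm{cl}(G)$, then $\mathrm{cl}(H)\subseteq\mathrm{cl}(G)$.

The first lemma will be applied to recent queries. It says that a family of quadratic size gains very few points under closure.

LEMMA 3.1. *If $|G|\le2d^2$, then $|\mathrm{cl}(G)\setminus G|\le d-1$.*

*Proof.* Suppose that $v_1,\dots,v_d$ are distinct points of $\mathrm{cl}(G)\setminus G$. There is a set $I$ of at most $d-1$ coordinates on which they are pairwise different [4]. Indeed, as long as two of them agree on $I$, adding a coordinate on which they differ increases the number of distinct restrictions.

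Let $G_i$ consist of the members of $G$ that agree with $v_i$ on $I$. The families $G_1,\dots,G_d$ are disjoint, so $|G_i|\le2d$ for some $i$. Take the literals that describe $v_i$ on $I$. For each $z\in G_i$, add a literal that holds for $v_i$ and fails for $z$; one exists because $v_i\notin G$. The resulting term has width less than $3d$, is satisfied by $v_i$, and avoids $G$. This contradicts $v_i\in\mathrm{cl}(G)$. ∎

The second lemma will be applied to the whole past, whose closure may be very large. It says that if we keep only the light points of a closure and close again, no heavy point appears.

LEMMA 3.2. *Let $|G|<\frac12(3/2)^d$ and $H\subseteq\mathrm{cl}(G)$. If every point of $H$ has weight at most $w$, where $w>0$, then every point of $\mathrm{cl}(H)$ has weight less than $2w$.*

*Proof.* Suppose that $x\in\mathrm{cl}(H)$ and $|x|\ge2w$. Draw $i_1,\dots,i_{3d}$ independently and uniformly from $x$. Since $x\in\mathrm{cl}(H)$, some $h\in H$ contains $i_1,\dots,i_d$. Choose $h$ as a function of these $d$ samples only.

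Given the first $d$ samples, each of the other $2d$ falls outside $h$ with probability at least $1/2$, independently. Hence, with probability at least $1/2$, at least $d$ of them fall outside $h$. Since $h\in\mathrm{cl}(G)$, some $z\in G$ agrees with $h$ on all the sampled coordinates. So with probability at least $1/2$ the following event occurs for some $z\in G$:

$$B_z:\quad\text{the first $d$ samples lie in $z$, and at least $d$ of the $3d$ samples do not.}$$

Now fix $z$, and condition on the number $\ell$ of samples outside $z$. Their positions form a uniformly random $\ell$-subset of $\{1,\dots,3d\}$. This subset misses the first $d$ positions with probability $\binom{2d}{\ell}/\binom{3d}{\ell}\le(2/3)^\ell$. As $B_z$ requires $\ell\ge d$, we get $\Pr[B_z]\le(2/3)^d$. Thus $1/2\le|G|(2/3)^d$, contrary to the assumption on $G$. ∎

### 3.2. The Adversary

Consider distinct queries $q_0,q_1,\dots,q_Q$, where $q_0=[n]$ stands for the starting point and

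$$Q<\tfrac12(3/2)^d.$$

For a nonempty point $x$, define its *due time* and its *band* by

$$\delta(x)=d^2\log\frac n{|x|},\qquad b(x)=\left\lfloor\log\frac n{|x|}\right\rfloor,$$

and let $\delta(\emptyset)=\infty$. A point $x$ of band $b$ satisfies

$$n2^{-b-1}<|x|\le n2^{-b}\qquad\text{and}\qquad bd^2\le\delta(x)<(b+1)d^2.$$

Call the query $q_\tau$ *early* if $\tau<\delta(q_\tau)$, that is, if $|q_\tau|<n2^{-\tau/d^2}$. For every integer $j$ and every nonempty point $x$, let

$$
\begin{aligned}
E_j&=\{q_\tau:\ q_\tau\text{ is early and }\tau\le jd^2\},\\
H_j&=\{v\in\mathrm{cl}(E_j):\ |v|\le n2^{-j-1}\},\\
F_j&=\mathrm{cl}(H_j),\\
G(x)&=\{q_\tau:\ q_\tau\text{ is early and }(b(x)-1)d^2<\tau\le\delta(x)\}.
\end{aligned}
$$

By (C2) and Lemma 3.2,

$$F_j\subseteq\mathrm{cl}(E_j),\quad\text{and every point of }F_j\text{ has weight less than }n2^{-j}.\tag{1}$$

The adversary answers $q=q_\tau$ by the first of the following rules that applies.

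1. If $q$ is early, answer 0.
2. If $q\in F_{b(q)-1}\cup F_{b(q)}$, answer 0.
3. If $q\in\mathrm{cl}(G(q))$, answer 0.
4. Otherwise, answer 1.

These rules do not refer to future queries. Indeed, if $q$ is not early then $b(q)d^2\le\delta(q)\le\tau$, so the families in Rules 2 and 3 are already determined. For $q_0$ these families are empty, and the answer is 1.

### 3.3. Consistency of the Answers

Call a query a *zero* if it is answered 0.

LEMMA 3.3. *Every query $u$ that is answered 1 satisfies a term of width at most $18d$ that avoids all the zeros among $q_0,\dots,q_Q$.*

*Proof.* Write $b=b(u)$ and $\delta=\delta(u)$. We first check that $u$ lies outside four closures.

- $u\notin\mathrm{cl}(E_{b-1})$. Otherwise, since $|u|\le n2^{-b}$, we would have $u\in H_{b-1}\subseteq F_{b-1}$, and Rule 2 would apply.
- $u\notin F_b$, since Rule 2 did not apply.
- $u\notin F_{b+1}$, by (1) and $|u|>n2^{-b-1}$.
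- $u\notin\mathrm{cl}(G(u))$, since Rule 3 did not apply.

By Definition 3.1 and (C1), each of these closures is avoided by a term of width at most $3d$ that $u$ satisfies. Let $T$ be the conjunction of the four terms. Its width is at most $12d$.

*Claim.* Every zero that satisfies $T$ is of one of the following types:

- (a) an early query $q_\tau$ with $\tau>\delta$;
- (b) a point of weight less than $|u|/2$;
- (c) a zero given by Rule 3 whose band is $b-1$, $b$, or $b+1$.

*Proof.* An early query $q_\tau$ with $\tau\le\delta$ belongs to $E_{b-1}\cup G(u)$, so it does not satisfy $T$.

Now let $z$ be a zero that is not early, and let $b'=b(z)$. If $b'\ge b+2$, then $|z|\le n2^{-b-2}<|u|/2$, and $z$ is of type (b). Assume therefore that $b'\le b+1$.

If $z$ was given by Rule 2, then $z\in F_j$ for some $j\le b+1$. The term $T$ avoids $F_b$ and $F_{b+1}$. For $j\le b-1$ it avoids $F_j$ as well, because $F_j\subseteq\mathrm{cl}(E_j)\subseteq\mathrm{cl}(E_{b-1})$.

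If $z$ was given by Rule 3 and is not of type (c), then $b'\le b-2$. In this case $G(z)\subseteq E_{b'+1}\subseteq E_{b-1}$. Hence $z\in\mathrm{cl}(E_{b-1})$, and $z$ does not satisfy $T$. ∎

*Claim.* There are at most $3(d-1)$ zeros of type (c).

*Proof.* Fix a band $b'$, and let $W=E_{b'+1}\setminus E_{b'-1}$. Then $|W|\le2d^2$. If a zero $z$ of band $b'$ is given by Rule 3, then $G(z)\subseteq W$, so $z\in\mathrm{cl}(W)$. Also $z\notin W$, since the queries are distinct and $z$ is not early. By Lemma 3.1 there are at most $d-1$ such zeros in each band. ∎

We handle types (a) and (b) by sampling. Draw $d$ elements independently and uniformly from $u$, and let $T'$ be the conjunction of the corresponding positive literals. Then $u$ satisfies $T'$, and a fixed point $z$ satisfies $T'$ with probability at most $(|z|/|u|)^d$.

A zero $q_\tau$ of type (a) has weight less than $n2^{-\tau/d^2}=|u|\,2^{-(\tau-\delta)/d^2}$. Hence the expected number of zeros of types (a) and (b) that satisfy $T'$ is at most

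$$\sum_{\tau>\delta}2^{-(\tau-\delta)/d}+Q\,2^{-d}\ \le\ \sum_{i\ge0}2^{-i/d}+1\ \le\ 2d+1.$$

Fix a term $T'$ for which this number is at most $2d+1$. By the two claims, at most $2d+1+3(d-1)\le5d$ zeros satisfy $T\wedge T'$. For each of them, add a literal that it violates and that $u$ satisfies. The resulting term avoids all the zeros, and its width is at most $12d+d+5d=18d$. ∎

*Proof of Theorem 3.1.* Let $M$ be the worst-case number of queries of $\mathcal A$. We may assume that $M+1<\frac12(3/2)^d$. Modify $\mathcal A$ so that it never asks $[n]$ or repeats a query, and so that it queries its output if that point is not already among $q_0,q_1,\dots$. It now asks at most $M+1$ queries on every $k$-DNF that is positive on $[n]$.

Let the adversary answer up to $M+1$ queries. After each answer, the disjunction of the terms supplied by Lemma 3.3 is a $k$-DNF that is positive on $[n]$ and agrees with all the answers so far. The interaction is therefore a legal execution of $\mathcal A$. It ends with an output $q_\tau$, where $\tau\le M+1$, that has weight at most $m$ and was answered 1. This query is not early, so

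$$m\ \ge\ |q_\tau|\ \ge\ n2^{-(M+1)/d^2}.$$

That is, $M+1\ge d^2\log(n/m)$. ∎

## 4. THE RANDOMIZED LOWER BOUND FOR SMALL TREES

In this section we show that trees of linear size force a quadratic number of queries.

THEOREM 4.1. *Let $m$ be a positive multiple of 3 with $2m\le n$. If $\mathcal F$ contains every function that has a decision tree with at most $4m+1$ leaves and depth at most $2m$, then*

$$\mathrm{RMC}(\mathcal F)\ge\tfrac15\left\lfloor m^2/100\right\rfloor.$$

The trees of [2] check that the input lies exactly on a hidden path, and this check makes them large. Our trees check only three consecutive steps of the path. That alone would let an algorithm jump ahead by deleting many elements at random. To prevent this, we add $m$ hidden elements that may never be deleted.

*Proof.* Let $y=(y_1,\dots,y_m)$ be a uniformly random sequence of distinct elements of $[2m]$, and let $\Gamma$ be the set of the other $m$ elements of $[2m]$. For a point $x$, let $\rho(x)$ be the least $i$ with $y_i\notin x$, or $m+1$ if there is none. Define $g(x)=1$ if and only if

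$$\Gamma\subseteq x\qquad\text{and}\qquad y_\ell\notin x\ \text{ whenever }\ \rho(x)\le\ell\le\min\{\rho(x)+2,\,m\}.$$

A tree for $g$ tests the elements of $\Gamma$, then tests $y_1,y_2,\dots$ until one is missing, and then tests at most two more. It has at most $m+3m+1$ leaves and depth at most $2m$. Note that $g([n])=1$.

The only local minimum of $g$ is $\Gamma$. Indeed, a positive point $x$ with $\rho(x)>1$ stays positive when $y_{\rho(x)-1}$ is deleted. A positive point with $\rho(x)=1$ stays positive when any element outside $\Gamma$ is deleted.

As in Yao's principle [13], it suffices to bound the average cost, over $y$, of a deterministic algorithm. Let the algorithm end by querying its output, and let $Q=\lfloor m^2/100\rfloor$. We show that it finishes within $Q$ queries with probability at most $4/5$. With probability at least $1/5$ it then asks at least $Q$ queries besides the added one, which proves the theorem.

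For $0\le j\le m$, let $U_j=\Gamma\cup\{y_1,\dots,y_j\}$. Let $g_j(x)=g(x)$ if $U_j\subseteq x$, and $g_j(x)=0$ otherwise. Both $U_j$ and $g_j$ are determined by $y_{j+1},\dots,y_m$, and $g_0=g$.

We run the algorithm for $Q$ queries against a simulated oracle, using arbitrary fixed queries once it halts or is undefined. The oracle has a state $j$, initially $m$, and treats a query $x$ as follows:

- If $j>0$, $y_j\notin x$, and $|U_j\setminus x|\le3$, it *advances*: it replaces $j$ by $j-3$.
- It then answers $g_j(x)$, for the current value of $j$.

An answer is *wrong* if it differs from $g(x)$.

*Claim.* Each answer is wrong with probability at most $15/m^2$.

*Proof.* Let $j$ be the state before the query $x$. We may assume $j>0$, since $g_0=g$. A wrong answer means that $g(x)=1$ and that $i=\rho(x)$ is at most the new state.

We show that $i\le j-3$. This is clear if the oracle advances. If it does not, then $i\le j$. Having $j-2\le i\le j$ would give $U_j\setminus x=\{y_i,\dots,y_j\}$, which causes an advance.

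Thus a wrong answer implies that the set $A=U_{j-1}\setminus x$ is disjoint from $\Gamma$ and contains $y_i,y_{i+1},y_{i+2}$ for some $i\le j-3$.

The event that the run so far has a given history, ending in state $j$, depends only on $y_j,\dots,y_m$. Condition on the history and on these values. Then $A$ is fixed, and $(y_1,\dots,y_{j-1})$ is a uniformly random sequence of distinct elements of $U_{j-1}$. Here $m+2\le|U_{j-1}|<2m$.

Let $a=|A|$; we may assume $a\ge3$. For a fixed $i$, the three elements lie in $A$ with probability at most $a(a-1)(a-2)/m^3$. Given their values, $\Gamma$ is a uniformly random $m$-subset of a set of fewer than $2m$ elements. It therefore misses the other $a-3$ elements of $A$ with probability at most $2^{3-a}$. Since $a(a-1)(a-2)2^{3-a}\le15$ for every integer $a\ge3$, summing over $i$ proves the claim. ∎

*Claim.* The oracle reaches state 0 within $Q$ queries with probability at most $0.62$.

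*Proof.* A *stage* consists of the queries asked in one state $j>0$, including the query that causes the advance. Call a stage *short* if it is completed within $m/6$ queries.

The history up to the start of a stage depends only on $y_{j+1},\dots,y_m$. Given these values, $y_j$ is uniform in $U_j$, a set of more than $m$ elements. Until the advance, the answers come from $g_j$, so the queries follow a sequence that does not depend on $y_j$. Each of them causes an advance for at most three values of $y_j$. Hence each stage is short with probability at most $1/2$, and the expected number of short stages is at most $m/6$.

To reach state 0 the run must complete $m/3$ stages. At most $6Q/m\le0.06m$ of them are not short, so at least $0.27m$ are short. By Markov's inequality, this has probability at most $(1/6)/0.27<0.62$. ∎

Suppose that the algorithm finishes within $Q$ queries when its oracle is $g$. If no simulated answer is wrong, then the simulated run also queries $\Gamma$ and receives the answer 1. This answer is possible only in state 0. By the two claims, the probability of finishing is at most $0.15+0.62<4/5$. ∎

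COROLLARY 4.1. *The following bounds hold.*

1. *For $1\le k\le n/2$, $\ \mathrm{RMC}(k\text{-DNF})=\Omega(k^2+k\log(n/k))$.*
2. *For $2\le s\le n/2$, $\ \mathrm{RMC}(\mathrm{DT}_s)=\Omega(s^2+s\log(n/s))$.*
3. *For $s>n/2$, $\ \mathrm{RMC}(\mathrm{DT}_s)=\Omega(n^2)$.*

*Proof.* For the quadratic terms, apply Theorem 4.1 with $m=3\lfloor k/6\rfloor$ or with $m=3\lfloor\min\{(s-1)/12,\ n/6\}\rfloor$. (For $k$-DNF this term also follows from [2].)

For the logarithmic terms, which also cover bounded $k$ and $s$, consider the $\binom nk$ conjunctions of $k$ positive literals. Each has a unique local minimum, and these minima are distinct. The answer sequences seen by a deterministic algorithm therefore form a prefix-free code, whose average length is at least $\log\binom nk\ge k\log(n/k)$. Each conjunction has a tree with $k+1$ leaves, so for trees we take $k=s-1$. ∎

## 5. MATCHING UPPER BOUNDS

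### 5.1. Upper Bounds for k-DNF

The procedure in Fig. 1 deletes blocks until the point is light. It then finishes with Bshouty's procedure [5].

```
ALGORITHM SHRINK(u)

WHILE |u| ≥ 2k:
    Split u into 2k blocks whose sizes differ by at most 1.
    Search for a block B such that f(u \ B) = 1.
    u ← u \ B.
WHILE u has a positive son v:
    u ← v.
Output u.
```

FIG. 1. Finding a local minimum of a $k$-DNF.

THEOREM 5.1. *For $1\le k\le n/2$,*

$$\mathrm{MC}(k\text{-DNF})=O(k^2\log(n/k))\qquad\text{and}\qquad\mathrm{RMC}(k\text{-DNF})=O(k^2+k\log(n/k)).$$

*Proof.* At most $k$ blocks meet the set $S$ of Proposition 2.1, and any other block can be deleted. So the search takes at most $k+1$ queries if the blocks are tried in order. It takes at most 2 expected queries if they are tried in random order.

Every block has at least $\lfloor|u|/(2k)\rfloor\ge|u|/(4k)$ elements. Hence the first loop runs at most $1+4k\ln(n/(2k))=O(k\log(n/k))$ times. The second loop starts from a point of weight less than $2k$, so it asks $O(k^2)$ queries. It ends at a local minimum. ∎

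### 5.2. Upper Bound for Decision Trees

When the number of terms is small, randomization is not needed. We apply to blocks the argument that [2] applies to single variables.

THEOREM 5.2. *For $1\le k\le n/2$, a local minimum of a $k$-DNF with at most $t$ terms can be found deterministically with $O(tk+k^2+k\log(n/k))$ queries. In particular, $\mathrm{MC}(\mathrm{DT}_s)=O(s^2+s\log(n/s))$ for $2\le s\le n/2$.*

*Proof.* Change the body of the first loop of SHRINK as follows. After splitting $u$, go through all $2k$ blocks in order, and delete each block whose deletion leaves the current point positive. Such a *pass* asks $2k$ queries.

Let $T$ be a term of $f$ that is satisfied at the start of a pass. If $T$ is not satisfied at the end, then the element of one of its positive literals was deleted, and $T$ is never satisfied again. This happens in at most $t$ passes.

In any other pass, $T$ is satisfied throughout. Then every block that contains no element of a positive literal of $T$ is deleted. There are at least $k$ such blocks, so the weight drops by at least a quarter. This happens in $O(\log(n/k))$ passes.

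The second loop asks $O(k^2)$ queries, as before. For decision trees, take $t=k=s$. ∎

For $s>n/2$, Bshouty's procedure alone asks $O(n^2)$ queries. Together with Corollaries 3.1 and 4.1, these upper bounds prove all the entries of the table in Section 1.
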